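# Order-Optimal Stability Margins of Nash Equilibrium for 2-Agent Loss-Averse Systems with Strongly Concave–Convex Strategically Zero-Sum Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to an absolute constant factor, how much loss aversion is needed to destabilize the Nash equilibrium in the payoff-driven switched dynamics of Yan and Hayakawa. The 2 agents have states of arbitrary finite dimension. Their payoffs are strategically zero-sum, with a smooth, strongly concave–convex zero-sum part of condition number $\kappa$ (in units normalized by the sensitivities). Let $h\le1$ be the mean logarithmic ratio of high to low sensitivity, and let $\delta$ bound the gradient of the total payoff relative to the pseudo-gradient. The equilibrium is globally exponentially stable if $\kappa h\min\{1,h+\delta\}$ is below an absolute constant. If this quantity is at least 200, an explicit planar quadratic game is unstable. For zero-sum payoffs and large $\kappa$, the critical level is therefore of order $\kappa^{-1/2}$, against $\kappa^{-1}$ under arbitrary switching. A 4-dimensional example shows that this improvement is lost if strong concavity–convexity is weakened to strong variational stability.

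## I. INTRODUCTION

Pseudo-gradient dynamics are the basic model of myopic behavior in noncooperative systems. Each agent moves its state along the gradient of its own payoff, at a speed set by a sensitivity parameter [1], [2]. The effect of constant sensitivities on stability and convergence rates has been studied in detail, especially for zero-sum games [3]–[5]. Bowling and Veloso [6] considered variable sensitivities, with agents that learn faster when they are losing.

Motivated by prospect theory, Yan and Hayakawa [7] studied the opposite behavior, in which an agent slows down while its payoff decreases. For 2 scalar agents with quadratic payoffs and rotating trajectories, they determined stability by integrating a normalized radial growth rate, and they showed that loss aversion can destabilize the equilibrium. They refer to a companion paper for planar systems with real eigenvalues. Their method is confined to the plane and treats non-quadratic payoffs only locally. They left convergence rates and higher-dimensional states as open directions.

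The standard approach in higher dimensions regards the switching as arbitrary and uses a common Lyapunov function. For condition number $\kappa$ and loss-aversion level $h$, this proves stability when $\kappa h$ is small (Lemma 1). To our knowledge, no better dimension-free condition is known for these dynamics. It makes no use of the fact that the payoffs drive the switching.

In this paper, we find how far that condition can be improved. We consider strategically zero-sum payoffs [8] with a smooth, strongly concave–convex zero-sum part, and levels $h\le1$. After rescaling, this class of payoffs contains all the quadratic games in the stability theorems of [7]. With $\delta$ measuring the departure from zero-sum payoffs, we prove the following.

1. In every dimension, instability requires $\kappa h\min\{1,h+\delta\}$ to be at least an absolute constant. Below that constant, we obtain a global convergence rate (Theorem 1).
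2. A planar quadratic game attains this lower bound up to a constant factor, for every $h\le 1$ and every $\delta$ (Theorem 2). Thus, higher dimensions and non-quadratic payoffs reduce the worst-case margin by at most a constant factor.
3. The bound fails, even for zero-sum payoffs, if strong monotonicity is assumed only relative to the equilibrium (Theorem 3).

The proof of Theorem 1 shows that the function which triggers the switching is close in total variation to a band-limited function of time, although the dynamics are nonlinear. It borrows several classical ideas. These are the comparison of a trajectory with its time shifts [9], the transportation inequality for monotone operators [10], [11], the paraproduct decomposition [12], and division by a nonresonant symbol [13].

Section II formulates the problem, and Section III locates the states at which switching can occur. Section IV states the main results, Section V gives two examples, and Section VI concludes. The proofs are in the Appendix.

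*Notations.* We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $\|\cdot\|_p$ for the norm of $L^p(\mathbb R)$, and $*$ for convolution. The spectrum of $f$ is the support of its Fourier transform $\hat f(\xi)=\int f(t)e^{-\mathrm i\xi t}dt$. For a kernel $\psi$, we set $\psi_\tau(t)\triangleq\psi(t/\tau)/\tau$. The positive constants $c,C$, and those implied by $\lesssim$, $\asymp$, and $O(\cdot)$, are absolute. In particular, they do not depend on the dimension.

## II. PROBLEM FORMULATION

### A. Noncooperative Systems with Strategically Zero-Sum Payoffs

Agent $i\in\{1,2\}$ controls $x_i\in\mathbb R^{n_i}$, and $x=(x_1,x_2)$. The payoffs are
$$J_1(x)=U(x)+W_1(x_2),\qquad J_2(x)=-U(x)+W_2(x_1),\tag{1}$$
where $U,W_1,W_2$ are continuously differentiable. With $S\triangleq\mathrm{diag}[I_{n_1},-I_{n_2}]$, the pseudo-gradient is
$$F=(F_1,F_2)\triangleq(\nabla_{x_1}J_1,\nabla_{x_2}J_2)=S\nabla U.$$
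The terms $W_1,W_2$ do not enter $F$, but they affect whether an agent is gaining or losing.

**Assumption 1.** The gradient $\nabla U$ is $L$-Lipschitz, and $U$ is $\mu$-strongly concave in $x_1$ and $\mu$-strongly convex in $x_2$, where $\mu>0$. We set $\kappa\triangleq L/\mu$.

Under Assumption 1,
$$M(x,y)\triangleq-\langle F(y)-F(x),y-x\rangle\ge\mu|y-x|^2.\tag{2}$$
Hence $F$ has a unique zero $x^*$, which is the unique Nash equilibrium.

**Assumption 2.** For a given $\delta\in[0,\infty]$, the inequality $|\nabla(J_1+J_2)(x)|\le\delta|F(x)|$ holds for all $x$. The value $\delta=\infty$ imposes no restriction.

**Remark 1.** Zero-sum games have $\delta=0$. The stability theorems in [7] concern scalar quadratic payoffs whose mixed second derivatives have opposite signs. Multiplying $J_2$ by a suitable positive number, and dividing agent 2's sensitivities by it, puts such a game in the form (1) under Assumption 1. A finite $\delta$ exists in Case 2 of [7], whereas Cases 1 and 3 there require $\delta=\infty$.

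### B. Pseudo-Gradient Dynamics under Loss Aversion

Given $0<\alpha_i^{\rm L}\le\alpha_i^{\rm H}$, the dynamics are
$$\dot x_i=\alpha_i(t)F_i(x),\qquad \alpha_i(t)=\begin{cases}\alpha_i^{\rm L},&\text{if }\dot J_i(t)<0,\\ \alpha_i^{\rm H},&\text{if }\dot J_i(t)>0.\end{cases}\tag{3}$$
Dividing $x_i$ by $(\alpha_i^{\rm L}\alpha_i^{\rm H})^{1/4}$, we may assume that $\alpha_i^{\rm L}\alpha_i^{\rm H}=1$. The constants $\mu,L,\delta$ always refer to these units. Define
$$h\triangleq\frac12\log\frac{\alpha_1^{\rm H}\alpha_2^{\rm H}}{\alpha_1^{\rm L}\alpha_2^{\rm L}},\qquad \varepsilon\triangleq\min\{1,h+\delta\},\qquad\eta\triangleq\tanh\frac h2 .$$
We call $h$ the *loss-aversion level* and assume $0<h\le1$ throughout. Note that $\alpha_1$, $\alpha_2$, $\alpha_1\alpha_2$, and $\alpha_1/\alpha_2$ all lie in $[e^{-h},e^h]$. As in [7], the 4 modes are denoted by LL, HL, LH, and HH.

**Definition 1.** A *solution* is a locally absolutely continuous $x(\cdot)$ on $[0,\infty)$ that satisfies (3) almost everywhere for some measurable $\alpha_i(t)\in[\alpha_i^{\rm L},\alpha_i^{\rm H}]$. It is *regular* if $\alpha_i(t)\in\{\alpha_i^{\rm L},\alpha_i^{\rm H}\}$, each bounded interval contains finitely many switching instants, and $\dot J_1(t^-)\dot J_2(t^-)=0$ at each switching instant $t$.

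Regular solutions follow the convention of [7], including flash switching, in which one agent's switch immediately triggers the other's. Our stability result holds for all solutions, so it covers sliding motions and any tie-breaking rule. Our instability results use only regular solutions.

## III. DOMAINS WITH FORCED UTILITY TRENDS

In this section, we show that the mode is determined by
$$Q\triangleq\langle SF,F\rangle=|F_1|^2-|F_2|^2,$$
except in a strip of relative width of order $\varepsilon$.

**Lemma 1.** *Let Assumption 2 hold. Along any solution, introduce the time $\tilde t$ with $d\tilde t=\frac12(\alpha_1+\alpha_2)dt$. Then $e^{-1/2}t\le\tilde t\le et$, and almost everywhere in the new time,*
$$\dot x=(I+\eta\sigma S)F(x),\qquad|\sigma|\le1,\tag{4}$$
$$\sigma=\operatorname{sgn}Q\quad\text{whenever}\quad|Q|>2\varepsilon|F|^2.\tag{5}$$
*If, in addition, $F$ is $L$-Lipschitz, $F(x^*)=0$, and*
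$$\langle F(x),x-x^*\rangle\le-\mu|x-x^*|^2\quad\text{for all }x,\tag{6}$$
*then $|x-x^*|\le e^{(\eta L-\mu)\tilde t}|x(0)-x^*|$.*

The last statement gives stability for $\kappa h<2$ without using (5). Condition (6) is known as strong variational stability (cf. [14]). It is the case $y=x^*$ of (2).

**Remark 2.** Consider a regular solution under Assumption 1 with $\delta=0$, and let $V\triangleq|F|^2+\eta\sigma Q$. Within a mode, $\dot V=2\langle\dot F,\dot x\rangle\le0$. At a transition between HL and LH, we have $Q=-\eta\sigma(t^-)|F|^2$. Hence $V$ is multiplied by exactly
$$\frac{1+\eta^2}{1-\eta^2}=\cosh h\approx1+\frac{h^2}2 .$$
The Lipschitz bound by itself only separates such transitions by a time of order $h/L$, which would allow growth at a rate of order $Lh$. Theorem 1 shows that the rate is $O(Lh^2)$.

## IV. STABILITY ANALYSIS

### A. Lower Bound on Destabilizing Loss Aversion

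We begin with two inequalities. They say that $U$ behaves like a quadratic function on any set where $M$ is small. The second is the transportation inequality of [10] in its Lipschitz form [11].

**Lemma 2.** *Under Assumption 1,*
$$\big|U(y)-U(x)-\tfrac12\langle\nabla U(x)+\nabla U(y),y-x\rangle\big|\le\tfrac12M(x,y).\tag{7}$$
*Moreover, every compactly supported probability measure $\pi$ satisfies*
$$\Big|F\Big(\int x\,d\pi\Big)-\int F\,d\pi\Big|^2\le2L\iint M\,d\pi\,d\pi.\tag{8}$$

The main estimate concerns time windows of length up to $1/h$.

**Proposition 1.** *There is an absolute constant $h_0>0$ with the following property. Let Assumption 1 hold with $L=1$ and $\mu\le h\le h_0$, and let $x(\cdot)$ satisfy (4), (5). Then, for $0\le T\le1/h$,*
$$|F(x(T))|^2+\mu\int_0^T|F(x(t))|^2dt\le(1+C\varepsilon)|F(x(0))|^2.\tag{9}$$

**Theorem 1.** *There is an absolute constant $C_0$ such that, under Assumptions 1 and 2 with $0<h\le1$ and any $n_1,n_2$, every solution of (3) satisfies*
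$$|x(t)-x^*|\le C_0\kappa\,\exp\!\Big[\Big(C_0Lh\varepsilon-\frac\mu7\Big)t\Big]\,|x(0)-x^*|,\qquad t\ge0.$$
*In particular, $x^*$ is globally exponentially stable if $\kappa h\varepsilon<1/(7C_0)$.*

### B. Planar Games Attaining the Bound

For $0<\mu\le L$ and $d\triangleq\min\{1,\delta\}$, consider scalar agents with
$$U=-\frac\mu2x_1^2-\sqrt{L^2-\mu^2}\,x_1x_2+\frac\mu2x_2^2,\quad W_1=-\frac{dL}2x_2^2,\quad W_2=-\frac{dL}2x_1^2.\tag{10}$$
Here $|F(x)|=L|x|$, so Assumptions 1 and 2 hold with $x^*=0$.

**Theorem 2.** *Let $0<h\le1$, $\delta\in[0,\infty]$, and $\kappa h\varepsilon\ge200$. Then the game (10) has a regular solution from every $x(0)\ne0$, and every regular solution satisfies*
$$|x(t)|\ge c\,e^{cLh\varepsilon t}|x(0)|,\qquad t\ge0.$$

Let $h^*(\kappa,\delta)$ be the infimum of the levels $h\le1$ at which some game (1) satisfying Assumptions 1 and 2, of any dimension, has a solution that does not converge to $x^*$.

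**Corollary 1.** *For $\kappa\ge200$,*
$$h^*(\kappa,\delta)\asymp\begin{cases}\kappa^{-1/2},&0\le\delta\le\kappa^{-1/2},\\ (\kappa\delta)^{-1},&\kappa^{-1/2}\le\delta\le1,\\ \kappa^{-1},&1\le\delta\le\infty.\end{cases}$$
*The same holds if the infimum is restricted to planar quadratic games.*

**Remark 3.** The games (10) with $d=0$ and $d=1$ have the same 4 subsystems. Hence no argument valid under arbitrary switching, such as a common Lyapunov function, can prove stability for the zero-sum class when $\kappa h\ge200$.

### C. Discussion on the Concavity Assumption

Lemma 1 needs only (6), so one may ask whether (6) also suffices for Theorem 1. It does not.

**Theorem 3.** *For any sensitivities with $0<h\le1$, there is a zero-sum game with $n_1=n_2=2$ such that $\nabla U$ is 1-Lipschitz,*
$$\langle F(x),x\rangle\le-ch|x|^2\quad\text{for all }x,$$
*and (3) has a nonconstant periodic regular solution.*

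**Remark 4.** Integrating this inequality along rays in each agent's state space shows that the origin is a strict Nash equilibrium. It is the only zero of $F$. The game satisfies (6) with $L/\mu=1/(ch)$, so that $(L/\mu)h\varepsilon=h/c\to0$ as $h\to0$. Together with Lemma 1, this shows that under (6) alone the critical level for zero-sum games has order $\mu/L$.

## V. ILLUSTRATIVE EXAMPLES

Both examples use (10) with $L=1$ and $F=|x|(\cos\theta,\sin\theta)$. The expansions follow from (20)–(22) in the Appendix.

*Example 1.* Let $d=0$. In the first quadrant, both agents switch at $\tan^2\theta=e^h$. Over each quadrant, $\log|x|$ changes by
$$\tfrac12\log\cosh h-\tfrac\pi2\mu\,\big(1+O(h^2+\mu^2)\big).$$
As $h\to0$, stability is lost at $\kappa\sim2\pi/h^2$.

*Example 2.* Let $d=1$, which leaves $F$ unchanged. Both switches now occur at $\tan\theta=\frac{1+\sqrt5}2+O(h+\mu)$. The change over a quadrant is
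$$\frac h{2\sqrt5}-\frac\pi2\mu+O(h^2+\mu^2),$$
so stability is lost at $\kappa\sim\sqrt5\,\pi/h$. For $h=0.01$, the leading terms in the two examples are about $62{,}800$ and $700$.

## VI. CONCLUSION

We determined the order of the smallest destabilizing loss-aversion level for 2 agents with smooth, strongly concave–convex, strategically zero-sum payoffs and $h\le1$. The bound is global and dimension-free, and planar quadratic games attain it up to a constant factor. We did not determine the best constant. In particular, we do not know whether the value $2\pi$ in Example 1 is optimal over all zero-sum games in the class. Systems with more agents, and payoffs outside the form (1), are not covered.

## APPENDIX

### Proof of Lemma 1

The time bounds follow from $e^{-1/2}\le\sqrt{\alpha_1\alpha_2}\le\frac12(\alpha_1+\alpha_2)\le e$. Equation (4) holds with $\eta\sigma=(\alpha_1-\alpha_2)/(\alpha_1+\alpha_2)$, so that $\sigma=1$ in mode HL and $\sigma=-1$ in mode LH. In the new time,
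$$\begin{aligned}\dot J_1&=Q+\eta\sigma|F|^2+(1-\eta\sigma)\langle\nabla W_1,F_2\rangle,\\ \dot J_2&=-Q-\eta\sigma|F|^2+(1+\eta\sigma)\langle\nabla W_2,F_1\rangle.\end{aligned}$$
If $\varepsilon=1$, then (5) is vacuous. Otherwise, since $\nabla(J_1+J_2)=(\nabla W_2,\nabla W_1)$, both $|\dot J_1-Q|$ and $|\dot J_2+Q|$ are at most $(\eta+2\delta)|F|^2\le2\varepsilon|F|^2$. This proves (5). Finally, (4) and (6) give $\langle\dot x,x-x^*\rangle\le(\eta L-\mu)|x-x^*|^2$. $\square$

### Proof of Lemma 2

By convexity in the second argument and concavity in the first,
$$U(y)+\langle F_2(y),y_2-x_2\rangle\le U(y_1,x_2)\le U(x)+\langle F_1(x),y_1-x_1\rangle.$$
Rearranging shows that the expression inside the absolute value in (7) is at most $M(x,y)/2$. It changes sign when $x$ and $y$ are exchanged, which proves (7).

Let $\bar x$ and $\bar F$ be the means of $x$ and $F$ under $\pi$. Integrating $\langle F(y)-F(x),y-x\rangle\le0$ in $x$ gives
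$$\langle F(y)-\bar F,y-\bar x\rangle\le\tfrac12\iint M\,d\pi\,d\pi .$$
For $\rho\triangleq F(\bar x)-\bar F$ and $y=\bar x+\rho/(2L)$, the left side is at least $|\rho|^2/(4L)$. $\square$

### Proof of Proposition 1

Take $h_0\le1/e$ and set $\ell\triangleq\log(1/h)\ge1$. Write $g(t)\triangleq F(x(t))$ and $v\triangleq\dot x$. Almost everywhere, $|\dot g|\le|v|\le2|g|$ and $\langle\dot g,v\rangle\le0$. Hence (4) gives
$$\langle g,\dot g\rangle\le2\eta|g|^2\le h|g|^2.$$
If $g(0)=0$, then $g\equiv0$ and (9) holds. Otherwise, we may assume $|g(0)|=1$, since the hypotheses are invariant under $U(x)\mapsto a^{-2}U(ax)$. Then $|g|\le e$ on $[0,T]$. The positive part of $\langle g,\dot g\rangle$ has integral at most $e^2$, and $\int_0^T\langle g,\dot g\rangle\ge-1/2$. Therefore,
$$|g|+|\dot g|+|v|\lesssim1,\qquad\int_0^T|\langle g,\dot g\rangle|\,dt\lesssim1.\tag{11}$$

Extend $x$ continuously by constants outside $[0,T]$, and set $\sigma=0$ there. On all of $\mathbb R$,
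$$v=g+w+z,\qquad w\triangleq\eta\sigma Sg,\qquad z\triangleq-g\,\mathbf 1_{\mathbb R\setminus[0,T]}.$$
Since $T\le1/h$ and $\dot g$ vanishes outside $[0,T]$,
$$\|w\|_1\lesssim1,\qquad\|w\|_2\lesssim\sqrt h,\qquad\int|\dot g(t)||z(t+r)|\,dt\lesssim|r|.\tag{12}$$

*Step 1: Energy balance at scale $r$.* For $r>0$, define
$$m(r)\triangleq r^{-2}\int M\big(x(t),x(t+r)\big)\,dt\ge0,\qquad\Delta\triangleq\tfrac12\big(|g(T)|^2-1\big).$$
Let $k(t)\triangleq\max\{0,1-|t|\}$. Fubini's theorem gives $m(r)=-\int\langle\dot g,k_r*v\rangle$. In the same way,
$$\int\langle\dot g,k_r*g\rangle=\frac1{2r^2}\int\frac d{dt}\Big|\int_t^{t+r}g\Big|^2dt=\Delta.$$
Using (12) for the term containing $z$, we obtain
$$\Delta+m(r)=-\int\langle k_r*\dot g,w\rangle\,dt+O(r).\tag{13}$$
In particular, $m(r)\lesssim1+r$.

*Step 2: High frequencies of $g$.* Fix a real, even $\hat\psi\in C_c^\infty$ that equals 1 for $2\le|\xi|\le8$ and 0 for $|\xi|\le3/2$. Since $\int\psi=0$, we can write $\psi=A(\pi^+-\pi^-)$ with rapidly decaying probability densities $\pi^\pm$.

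Let $0<\tau\le1$. Apply (8) to the images of $\pi^\pm$ under $a\mapsto x(t-\tau a)$. As $F$ is 1-Lipschitz, this gives
$$|\psi_\tau*g|\le|\psi_\tau*x|+C\big(\sqrt{M^+}+\sqrt{M^-}\big),$$
where
$$M^\pm(t)\triangleq\iint M\big(x(t-\tau a),x(t-\tau b)\big)\pi^\pm(a)\pi^\pm(b)\,da\,db .$$
Since $m(r)\lesssim1+r$,
$$\int M^\pm dt=\iint\tau^2|a-b|^2m(\tau|a-b|)\,\pi^\pm(a)\pi^\pm(b)\,da\,db\lesssim\tau^2.$$

The functions $\psi_\tau*x$ and $\psi_\tau*g$ lie in $L^2$, because $x$ and $g$ are constant on each side of $[0,T]$. Also, $\|\psi_\tau*z\|_2\lesssim\sqrt\tau$, because $z$ is a sum of two step functions. Plancherel's theorem and (12) yield
$$\|\psi_\tau*x\|_2\le\tfrac{2\tau}3\|\psi_\tau*v\|_2\le\tfrac23\|\psi_\tau*g\|_2+C\tau.$$
Combining these bounds gives $\|\psi_\tau*g\|_2\lesssim\tau$. Consequently,
$$\int_{2/\tau\le|\xi|\le8/\tau}\big|\widehat{\dot g}(\xi)\big|^2d\xi\lesssim1,\qquad0<\tau\le1.\tag{14}$$

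*Step 3: Comparison of scales.* We claim that
$$m(r)\le m(h)+C\big(r+h/r+\sqrt{h\ell}\big),\qquad r>0.\tag{15}$$
For $r\notin[h,1]$, this follows from $m(r)\lesssim1+r$.

Let $r\in[h,1]$, and recall that $\hat k(\xi)=4\sin^2(\xi/2)/\xi^2$. The multiplier $\hat k_r-\hat k_h$ is $O(r)$ for $|\xi|\le2$, is bounded everywhere, and is $O((h\xi)^{-2})$ for $|\xi|\ge1/h$. Use $\|\dot g\|_2^2\lesssim1/h$ on $|\xi|\le2$, and (14) on each remaining dyadic band. This gives
$$\|(k_r-k_h)*\dot g\|_2^2\lesssim r^2/h+\ell.$$
Now subtract (13) at $h$ from (13) at $r$. The Cauchy–Schwarz inequality and (12) give (15).

*Step 4: Band-limited approximation of $Q$.* Define
$$\begin{aligned}K(s,t)&\triangleq\langle Sg(s),g(t)\rangle,\\ N(s,t)&\triangleq\langle S\dot g(s),w(t)+z(t)\rangle,\\ E(s,t)&\triangleq U(x(t))-U(x(s))-\tfrac12\langle Sg(s)+Sg(t),x(t)-x(s)\rangle.\end{aligned}$$
Thus $Q(t)=K(t,t)$. Direct differentiation gives
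$$2\partial_s\partial_tE=\langle S\dot g(t),v(s)\rangle-\langle S\dot g(s),v(t)\rangle.$$
Substituting $v=g+w+z$, we obtain, in the sense of distributions,
$$(\partial_s-\partial_t)K=-2\partial_s\partial_tE+N(t,s)-N(s,t).\tag{16}$$
The terms on the right satisfy
$$\int|E(t,t+r)|\,dt\le\tfrac12r^2m(|r|),\qquad\int|N(t,t+r)|\,dt\lesssim h+|r|.\tag{17}$$
The first bound follows from (7). The second follows from (11), (12), and
$$|\langle S\dot g(t),w(t+r)\rangle|\le\eta|\langle\dot g(t),g(t)\rangle|+C\eta|r|\mathbf 1_{[0,T]}(t).$$

Fix a real, even $\hat\phi\in C_c^\infty$ that equals 1 on $[-2,2]$ and is supported in $[-4,4]$. For $j\ge0$, set
$$g_j\triangleq\phi_{2^{-j}}*g,\qquad d_j\triangleq g_{j+1}-g_j,\qquad Q_j\triangleq\langle Sg_j,g_j\rangle.$$
By (14), $\|d_j\|_2\lesssim2^{-j}$. For $j\ge2$ and $\tau=2^{-j}$,
$$Q_{j+1}-Q_j=2\langle Sd_j,g_{j-2}\rangle+\langle Sd_j,d_j+2d_{j-1}+2d_{j-2}\rangle.$$
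The last term has $L^1$ norm $O(\tau^2)$.

To treat the first term, define $\Theta(a,b)$ by
$$\hat\Theta(\xi,\zeta)\triangleq\frac{[\hat\phi(\xi/2)-\hat\phi(\xi)]\,\hat\phi(4\zeta)}{\mathrm i(\xi-\zeta)}.$$
The numerator is supported in $2\le|\xi|\le8$, $|\zeta|\le1$, so $\Theta$ is a Schwartz function. Integration by parts gives
$$\langle Sd_j,g_{j-2}\rangle(t)=\tau\iint\Theta(a,b)\,[(\partial_s-\partial_t)K](t-\tau a,t-\tau b)\,da\,db.$$
Insert (16), move the two derivatives of $E$ onto $\Theta$, and use (17). Then
$$\|\langle Sd_j,g_{j-2}\rangle\|_1\lesssim\tau\iint|\partial_a\partial_b\Theta|\,|a-b|^2\,m(\tau|a-b|)\,da\,db+\tau(h+\tau).$$
Applying either $m(r)\lesssim1+r$ or (15), we conclude that
$$\|Q_{j+1}-Q_j\|_1\lesssim\tau\min\big\{1,\ m(h)+\tau+h/\tau+\sqrt{h\ell}\big\}.\tag{18}$$

Since $Q_j\to Q$ uniformly, we can write
$$P\triangleq k_h*Q=f+R,\qquad f\triangleq k_h*Q_2,\qquad R\triangleq\sum_{j\ge2}k_h*(Q_{j+1}-Q_j).$$
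Here $|f|\lesssim1$, and $f$ has spectrum in $[-32,32]$. The spectrum of $Q_{j+1}-Q_j$ lies in $[-16/\tau,16/\tau]$. By Bernstein's inequality and $\|\dot k_h\|_1=2/h$, the derivative of the $j$th summand of $R$ has $L^1$ norm at most
$$C\min\{1/\tau,1/h\}\,\|Q_{j+1}-Q_j\|_1.$$
Use the second bound in (18) for the $O(\ell)$ scales $\tau\ge h$, and the first bound for $\tau<h$. Since $\sqrt h\,\ell^{3/2}\lesssim1$, summation gives
$$\|\dot R\|_1\lesssim1+\ell\,m(h).\tag{19}$$

*Step 5: Energy supplied by the switching.* We claim that
$$\Big|\int_0^T\sigma\dot P\,dt\Big|\lesssim\frac\varepsilon h+\ell\,m(h).$$
We have $|P-Q|\lesssim h\le\varepsilon$. By (5), there is a level $\lambda=C\varepsilon$ such that $\sigma=\operatorname{sgn}P$ almost everywhere on $\{|P|>\lambda\}\cap[0,T]$. The integral over this set is the increment of $\max\{0,|P|-\lambda\}$ between 0 and $T$, which is $O(1)$. The rest of the integral is bounded by the total variation on $[0,T]$ of $\bar P$, the truncation of $P$ to $[-\lambda,\lambda]$.

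If $|\dot f|\le h$ on $[0,T]$, this variation is at most $1+\|\dot R\|_1$, and the claim follows from (19).

Otherwise, $|\dot f(t_0)|>h$ for some $t_0\in[0,T]$. A bounded function with spectrum in $[-32,32]$ extends to an entire function, and here $|\dot f(\zeta)|\le Ce^{32|\operatorname{Im}\zeta|}$ (see [15]). Jensen's formula on the disk of radius $e/h$ about $t_0$ shows that $\dot f$ has at most
$$32e/h+\log(C/h)\lesssim1/h$$
zeros in $[0,T]$. Hence $[0,T]$ splits into $O(1/h)$ intervals on which $f$ is monotone.

On such an interval $I$, the variation of $\bar P$ in the direction opposite to $f$ is at most $\int_I|\dot R|$. Its total variation on $I$ is thus at most $2\lambda+2\int_I|\dot R|$. Summing over the intervals and using (19) proves the claim.

*Step 6: Conclusion.* By (11), $\langle k_h*\dot g,Sg\rangle=\frac12\dot P+O(h)$ pointwise. Hence (13) with $r=h$ and Step 5 give
$$\Delta+m(h)=-\frac\eta2\int_0^T\sigma\dot P\,dt+O(h)\le C\varepsilon+Ch\ell\,m(h).$$
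Choose $h_0$ so small that $Ch\ell\le1/2$ for all $h\le h_0$. Then $2\Delta+m(h)\le2C\varepsilon$.

Finally, $(x(t+h)-x(t))/h=g(t)+O(h)$ for $0\le t\le T-h$. Thus (2) gives
$$m(h)\ge\mu\int_0^T|g|^2dt-C\mu.$$
Since $\mu\le h\le\varepsilon$, inequality (9) follows. $\square$

### Proof of Theorem 1

Dividing the payoffs by $L$ and rescaling time, we may assume $L=1$. We work in the time of Lemma 1. If $h>h_0$, then $\eta\le h\varepsilon/h_0$. If $\mu\ge h$, then $\eta-\mu\le-\mu/2$. In both cases, Lemma 1 gives an exponent at most $Ch\varepsilon-\mu/4$.

In the remaining case, Proposition 1 applies to every interval of length at most $T\triangleq1/h$. Write $g=F(x(\cdot))$. Applying (9) on $[s,T]$ gives $|g(s)|^2\ge|g(T)|^2/(1+C\varepsilon)$. Substituting this into (9) on $[0,T]$ yields
$$(1+\mu/h)\,|g(T)|^2\le(1+C\varepsilon)^2|g(0)|^2.$$
Since $1+y\ge e^{y/2}$ on $[0,1]$, we get $|g(T)|\le e^{(Ch\varepsilon-\mu/4)T}|g(0)|$. Iterate this bound and use (9) on the last incomplete window. As $\mu|x-x^*|\le|F(x)|\le|x-x^*|$, in all cases
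$$|x-x^*|\le C\kappa\,e^{(Ch\varepsilon-\mu/4)\tilde t}\,|x(0)-x^*|.$$
The result follows from $e^{-1/2}t\le\tilde t\le et$ and $4\sqrt e<7$. $\square$

### Proof of Theorem 2

We estimate the normalized radial growth rate used in [7]. Assume $L=1$, so that $\mu\le1/200$, and write $\mu=\sin\nu$ and $b=\cos\nu$ with $\nu$ acute. Let $F=(p,q)=r(\cos\theta,\sin\theta)$, where $r=|x|$, and let $a\triangleq\alpha_1/\alpha_2$. Then
$$\dot p+\mathrm i\dot q=\mathrm ie^{\mathrm i\nu}(\alpha_1p+\mathrm i\alpha_2q).$$
Write $(\alpha_1p+\mathrm i\alpha_2q)/(p+\mathrm iq)=\varrho e^{-\mathrm i\beta}$, where $\varrho\in[1/e,e]$. Then $\dot\theta=\varrho\cos(\beta-\nu)$, and
$$\frac{d\log r}{d\theta}=\tan(\beta-\nu),\qquad\tan\beta=\frac{(a-1)\sin\theta\cos\theta}{a\cos^2\theta+\sin^2\theta}.\tag{20}$$
Since $|\tan\beta|\le\sinh(h/2)$, we have $|\beta|<1/2$. It follows that $\dot\theta\asymp1$, that $|d\log r/d\theta|\le1$, and that $\tan(\beta-\nu)\ge\tan\beta-2\mu$.

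Using $x_1=-\mu p+bq$ and $x_2=-bp-\mu q$, we find
$$\begin{aligned}\dot J_1&=\alpha_1p^2-(1-d\mu)\alpha_2q^2+db\,\alpha_2pq,\\ \dot J_2&=\alpha_2q^2-(1-d\mu)\alpha_1p^2-db\,\alpha_1pq.\end{aligned}$$
These expressions, the dynamics, and $h$ are invariant under $(p,q)\mapsto(q,-p)$ combined with an exchange of the agents. It therefore suffices to consider the first quadrant. There, with $s=\tan\theta$, the signs of $\dot J_1$ and $-\dot J_2$ are those of $a-A_1(s)$ and $a-A_2(s)$, where
$$A_1(s)\triangleq(1-d\mu)s^2-dbs,\qquad A_2(s)\triangleq\frac{s^2}{1-d\mu+dbs}.\tag{21}$$
Each $A_i$ vanishes at 0, increases strictly where it is positive, and tends to infinity. In particular, the mode near $s=0$ must be HL.

To construct a regular solution, let agent $i$ switch as soon as $A_i(s)\ge a$, repeating the test after each switch. No switch increases $a$. Hence each agent switches at most once in the quadrant, and (3) holds. The resulting trajectory crosses every ray, so scaling and time shifts give a regular solution from every nonzero state.

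Now take any regular solution and set $s_0^2\triangleq e^h+d/2$. Since $s_0\ge1$ and $b-\mu\ge1/2$,
$$A_1(s_0)\le s_0^2-d/2=e^h,\qquad A_2(s_0)\le\frac{s_0^2}{1+d/2}\le e^h.$$
Thus, in a complete passage through the quadrant, $a=e^h$ for $s<s_0$. Afterward, $a\ge e^{-h}$. The function $\tan\beta$ increases with $a$, and for fixed $a$ it has the primitive $-\frac12\log(a\cos^2\theta+\sin^2\theta)$. With $\gamma\triangleq\log s_0^2$, we obtain
$$\int_0^{\pi/2}\tan\beta\,d\theta\ge\frac12\log\frac{1+e^hs_0^2}{e^h+s_0^2}=\operatorname{artanh}\Big(\tanh\frac h2\,\tanh\frac\gamma2\Big).\tag{22}$$
The right side is the exact value of the integral when both agents switch at the slope $s_0$.

We have $\gamma\ge h+\log(1+d/(2e))\ge h+d/6\ge\varepsilon/6$. Also, $\tanh u\ge0.9u$ on $[0,1/2]$. Hence (22) is at least $h\varepsilon/30$, and over each complete quadrant $\log r$ increases by at least
$$h\varepsilon/30-\pi\mu\ge h\varepsilon/60.$$
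Since $\dot\theta\asymp1$ and $|d\log r/d\theta|\le1$, the result follows. $\square$

### Proof of Corollary 1

Let $\varphi(h)\triangleq h\min\{1,h+\delta\}$, and let $\bar h$ be the right side in the statement. In each of the 3 cases, $1\le\kappa\varphi(\bar h)\le2$. Moreover, $\varphi(h)/h$ is nondecreasing. Hence Theorem 1 gives stability for $h\le c\bar h$. Since $\kappa\varphi(1)\ge200$, Theorem 2 applies at $h=\min\{1,200\bar h\}$. $\square$

### Proof of Theorem 3

We construct the orbit first and then fit a payoff to it. We use two results from [16, Ch. VI], valid for any closed set $\Gamma\subset\mathbb R^n$ with constants depending only on $n$.

- *Whitney extension.* Suppose that $u:\Gamma\to\mathbb R$ and $G:\Gamma\to\mathbb R^n$ are bounded by $B$, that $G$ is $B$-Lipschitz, and that $|u(y)-u(x)-\langle G(x),y-x\rangle|\le B|y-x|^2$ on $\Gamma$. Then $u$ has an $O(B)$-bounded extension whose gradient equals $G$ on $\Gamma$ and is $O(B)$-bounded and $O(B)$-Lipschitz.
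- *Regularized distance.* There is a function $\rho\asymp\operatorname{dist}(\cdot,\Gamma)$, smooth off $\Gamma$, with $|\nabla\rho|\lesssim1$ and $|\nabla^2\rho|\lesssim1/\rho$.

*Step 1: The orbit.* Identify $\mathbb R^2$ with $\mathbb C$, and set
$$\sigma(t)\triangleq\operatorname{sgn}\sin t,\qquad A(t)\triangleq\sin t-\frac{2\eta}\pi,\qquad\beta(t)\triangleq\tfrac12\sin t+\eta\cos t.$$
Define $r$ by $r\dot r=(1+\eta\sigma)A$ and $r(0)=10$. The right side has mean zero and modulus below 2. Hence $r$ is $2\pi$-periodic, with $9\le r\le11$.

For $B\ge1$, put
$$\omega\triangleq\sqrt{B(1+\beta)-A^2/r^2},\qquad\dot\theta=(1+\eta\sigma)\omega/r,\qquad\theta(0)=0.$$
Here $\eta<0.47$, $|\beta|<0.7$, and $A^2/r^2<0.03$. Thus $\dot\theta<1$ for $B=1$, and $\dot\theta>1$ for $B=10^4$. Fix $B$ between these values such that $\theta(2\pi)=2\pi$. Then $\dot\theta\asymp1$ and $\omega\asymp1$. Define
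$$x_1\triangleq re^{\mathrm i\theta},\quad g_1\triangleq(A/r+\mathrm i\omega)e^{\mathrm i\theta},\quad x_2(t)\triangleq x_1(t+\pi),\quad g_2(t)\triangleq g_1(t+\pi).$$
The function $g=(g_1,g_2)$ is periodic and $O(1)$-Lipschitz. It satisfies
$$\dot x=(I+\eta\sigma S)g,\qquad\langle g,x\rangle=-\frac{4\eta}\pi,\qquad\langle Sg,\dot x\rangle=2B(\beta+\eta\sigma).\tag{23}$$

Let $u(t)\triangleq\int_0^t\langle Sg,\dot x\rangle$. On $(0,\pi)$, we have $\dot u=B\sin t+2B\eta(1+\cos t)>0$, and $\dot u(\pi^-)=0$. Also, $\dot u(t+\pi)=-\dot u(t)$, so $u$ is periodic. Consequently, if a zero-sum game satisfies
$$U(x(t))=u(t),\qquad\nabla U(x(t))=Sg(t),\tag{24}$$
then undoing the time change of Lemma 1 turns $x(\cdot)$ into a periodic regular solution that alternates between HL and LH.

*Step 2: The payoff.* Let $\Gamma$ be the orbit. Since $\dot\theta\asymp1$, the map $t\mapsto x(t)$ is bi-Lipschitz on $\mathbb R/2\pi\mathbb Z$. Moreover,
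$$u(t)-u(s)-\langle Sg(s),x(t)-x(s)\rangle=\int_s^t\langle S(g-g(s)),\dot x\rangle=O(|t-s|^2).$$
Whitney extension and a cutoff give a function $U_0$ that satisfies (24), has an $O(1)$-Lipschitz gradient, and is supported in $\{6\le|x_i|\le17,\ i=1,2\}$.

Let $X\triangleq\langle Sx,\nabla\rangle$, so that $XU=\langle F,x\rangle$. The function $XU_0$ is $O(1)$-Lipschitz, and (23) gives
$$XU_0\le-4\eta/\pi+C\operatorname{dist}(x,\Gamma).\tag{25}$$
We now remove the last term without changing (24).

Define $R$ by $R(\theta(t))=r(t)$. Its derivative $A/\omega$ is Lipschitz. Thus, with $N_i\triangleq|x_i|/R(\arg x_i)$, the function $Z\triangleq N_1^2-N_2^2$ has an $O(1)$-Lipschitz gradient. It vanishes on $\Gamma$, and
$$XZ=2(N_1^2+N_2^2)\asymp|x|^2.$$
For $x_1,x_2\ne0$, set $y(x)\triangleq(N_1N_2,\ x_1/|x_1|,\ x_2/|x_2|)\in\mathbb R^5$, which satisfies $Xy=0$. Let $\rho$ be the regularized distance to $y(\Gamma)$, and put
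$$D\triangleq\big(Z^2+\rho(y)^2\big)^{1/2}.$$

The set $\Omega\triangleq\{1/2\le N_1,N_2\le2\}$ contains the support of $U_0$. On $\Omega$, the map $x\mapsto(Z,y)$ is bi-Lipschitz and sends $\Gamma$ onto $\{0\}\times y(\Gamma)$. Hence $D\asymp\operatorname{dist}(x,\Gamma)$ on $\Omega$. There is also an absolute $D_0>0$ such that $D\le D_0$ forces $N_1,N_2\in[3/4,4/3]$.

Choose a smooth nondecreasing $\chi$ with $\chi(D)=D$ near 0 and $\chi$ constant for $D\ge D_0$. Set $\Psi\triangleq Z\chi(D)$, where $\chi(D)$ is taken to be this constant outside $\Omega$.

On $\Omega$, the function $D^2$ has an $O(1)$-Lipschitz gradient of size $O(D)$. Hence $|\nabla D|\lesssim1$ and $|\nabla^2D|\lesssim1/D$ almost everywhere on $\Omega\setminus\Gamma$. Since $|Z|\le D$, it follows that $\nabla\Psi$ is $O(1)$-Lipschitz on $\mathbb R^4$, and that $\Psi$ and $\nabla\Psi$ vanish on $\Gamma$. Finally, off $\Gamma$,
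$$X\Psi=\big(\chi(D)+\chi'(D)Z^2/D\big)XZ\ge\chi(D)\,XZ.$$
This is at least $c\operatorname{dist}(x,\Gamma)$ on $\Omega$, and at least $c|x|^2$ outside $\Omega$.

For a sufficiently large absolute constant $C_1$, let $U\triangleq U_0-C_1\Psi$. Then (24) holds. By (25), we have $XU\le-4\eta/\pi$ on the bounded set $\Omega$, and $XU\le-c|x|^2$ outside it. Since $\eta\asymp h$, this gives $\langle F(x),x\rangle\le-ch|x|^2$ everywhere. Dividing $U$ by an absolute constant makes $\nabla U$ 1-Lipschitz and only rescales time. $\square$
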